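# On the fine-grained complexity of the upgrading Maximal Covering Location Problem on paths and trees with few leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the upgrading maximal covering location problem, $p$ facilities are placed on a network with $n$ nodes and edges are shortened within a budget. Baldomero-Naranjo, Kalcsics and Rodríguez-Chía solved the single facility problem on paths in $O(n^3)$ time, and proved NP-hardness on paths when $p$ is part of the input. We sharpen both results.

On paths, the single facility problem has complexity $\Theta(n\log n)$ in the algebraic computation tree model. The upper bound holds in the worst case for the decision version and in expectation for the optimisation version. For every fixed $p\ge2$, $O(n^p\log n)$ time suffices on paths, and any smaller exponent would beat the meet-in-the-middle algorithm for $2p$-SUM. Finally, for fixed $p$ and $k$, uniform upgrading costs and polynomially bounded integer data, the problem on trees with at most $k$ leaves is equivalent to $(2p+k-2)$-SUM, up to polylogarithmic factors.

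## 1 Introduction

The Maximal Covering Location Problem (MCLP) of Church and ReVelle (1974) asks for $p$ facilities that bring as much demand as possible within a given radius. It is NP-hard on general networks, but it can be solved in $O(n^2p)$ time on trees (Megiddo et al., 1983) and in $O(np)$ time on paths (Hassin and Tamir, 1991). In the upgrading version (Up-MCLP), formulated by Baldomero-Naranjo et al. (2022), the planner also has a budget for shortening edges. We ask how much this second decision adds to the running time on paths and on trees with few leaves, which model transport corridors with few branches.

Three lines of earlier work are relevant.

- *Complexity of the Up-MCLP.* The closest work is Baldomero-Naranjo et al. (2024). Besides results for stars and trees, it gives an $O(n^3)$ algorithm for one facility on a path, and we know of no later improvement. It also proves NP-hardness on paths by a reduction from KNAPSACK. That reduction uses $p=n/2$ facilities, so it says nothing about the running time for fixed $p$.
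- *The $q$-SUM problem.* Given $q$ sets of $m$ integers, one must choose a number from each set so that the sum is zero. Meeting in the middle (Horowitz and Sahni, 1974) takes about $m^{\lceil q/2\rceil}$ time. This exponent was recently lowered for $q=3$ by Alman and Vassilevska Williams (2026), and for all odd $q\ge3$ by Chan et al. (2026). For even $q$ we know of no algorithm with an exponent below $q/2$. Choudhary et al. (2021) used $q$-SUM to derive lower bounds for a probabilistic domination problem on trees.
- *Reductions to $q$-SUM.* Gokaj and Künnemann (2025) showed that $q$-SUM captures every problem of choosing $q$ integer vectors subject to a fixed Boolean combination of linear inequalities.

We prove the following results.

- On paths, the single facility problem can be solved in $O(n\log n)$ expected time. This is optimal for algebraic computation trees, even with uniform weights and bounds. With uniform costs, $O(n)$ expected time suffices.
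- On paths, for every fixed $p\ge2$, the problem can be solved in $O(n^p\log n)$ time. The exponent $p$ is optimal, even with uniform costs and bounds, unless $2p$-SUM has a randomised algorithm with an exponent below $p$.
- For fixed $p$ and $k$, uniform costs and polynomially bounded integer data, the problem on trees with at most $k$ leaves has the same time exponent as $(2p+k-2)$-SUM. This statement needs no hardness assumption.

The number $2p+k-2$ is the largest total number of leaves of $p$ disjoint subtrees. The lower bound shows that each of these leaves can encode an independent choice. The algorithms show that finding the $p$ facility locations and the upgrades adds nothing to the exponent. Table 1 collects the results.

| Graph | Num. facilities | Costs | Complexity | Result |
|---|---|---|---|---|
| Path | 1 | uniform | $O(n)$ | Theorem 1 |
| Path | 1 | arbitrary | $\Theta(n\log n)$ | Theorems 1, 2 |
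| Path | fixed $p\ge2$ | arbitrary | $O(n^p\log n)$ and $2p$-SUM-hard | Theorems 3, 4 |
| Tree, fixed number $k$ of leaves | fixed $p$ | uniform | equivalent to $(2p+k-2)$-SUM | Theorems 4, 5 |

*Table 1: Summary of results. The first two upper bounds are worst-case for the decision version and expected for the optimisation version. The last row assumes polynomially bounded integer data.*

Section 2 fixes the notation. Section 3 contains the algorithms for paths and the lower bounds. Section 4 proves the equivalence on trees, and Section 5 lists some open questions.

## 2 Definitions and Problem Description

Let $N=(V,E,\ell)$ be a tree with $n\ge2$ nodes. Node $i$ has a weight $w_i\ge0$. Edge $e$ has a label $(\ell_e,u_e,c_e)$, where $0\le u_e<\ell_e$ and $c_e>0$. Its length $\ell_e$ may be reduced by any $\delta_e\in[0,u_e]$ at cost $c_e\delta_e$, and we call $e$ *saturated* if $\delta_e=u_e$. Weights, costs or bounds are *uniform* if all $w_i$, all $c_e$ or all $u_e$, respectively, are equal.

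Given a radius $R>0$, a budget $B>0$ and $p\le n$, the $p$-Up-MCLP asks for $p$ facility nodes and reductions of total cost at most $B$. A node is *covered* if its distance to some facility, after the reductions, is at most $R$. The objective is to maximise the covered weight. The decision version, $p$-Up-MCLP-D, asks whether weight at least $T$ can be covered.

We write $d(i,j)$ for the original distance and $\hat d(i,j)$ for the distance when all edges are saturated. Moreover, $x^+=\max\{x,0\}$, and $\tilde O$ hides polylogarithmic factors. Hidden constants, including the exponents of these factors, may depend on $p$ and $k$. Arithmetic operations and comparisons take unit time.

An instance of **$q$-SUM** consists of sets $A_1,\dots,A_q$ of $m$ integers in $[-U,U]$. The question is whether $a_1+\dots+a_q=0$ for some $a_h\in A_h$. Smaller sets can be padded with numbers too large to be used. Unless stated otherwise, $U=m^{O(1)}$. A time bound for polynomially bounded data is meant to hold for every fixed polynomial.

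A matrix $A$ is **Monge** if
$$A(i,j)+A(i',j')\le A(i,j')+A(i',j)\qquad\text{for all } i\le i',\ j\le j'.$$
This property is preserved under sums, transposition, adding constants to rows or columns, and deleting or repeating rows or columns in place. If $x$ is non-decreasing and $\phi$ is convex, then $\phi(x(j)-x(i))$ is Monge. Indeed, the two arguments on the left of the inequality lie between those on the right and have the same sum. The SMAWK algorithm of Aggarwal et al. (1987) finds all row minima of an $r\times s$ Monge matrix with $O(r+s)$ operations and entry evaluations.

For a subtree $S$ and a node $v\in S$, let $\Gamma(S,v)$ be the least cost of upgrading the edges of $S$ so that $v$ covers all of $S$, or $\infty$ if this is impossible. Let $\Gamma(S)=\min_{v\in S}\Gamma(S,v)$, and let $w(S)$ be the weight of $S$.

**Lemma 1.** *The optimal value of the $p$-Up-MCLP on a tree is the maximum of $\sum_r w(S_r)$ over all non-empty, node-disjoint subtrees $S_1,\dots,S_p$ with $\sum_r\Gamma(S_r)\le B$.*

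**Proof.** Such subtrees give a feasible solution that covers all their nodes. Conversely, take a feasible solution and assign each covered node to its nearest facility after the upgrade, breaking ties by index. If a node is assigned to $v$, then so is every node on its path to $v$. Upgraded lengths are positive, so each facility is assigned to itself. The classes are therefore $p$ disjoint subtrees, and the amount spent inside $S_r$ is at least $\Gamma(S_r)$. $\square$

## 3 Path networks

Number the nodes $1,\dots,n$ along the path, let edge $e$ join $e$ and $e+1$, and put $W_j=w_1+\dots+w_j$, with $W_0=0$. We first express the upgrading cost in a form that exhibits the Monge property. For $\lambda\ge0$, let
$$x_\lambda(j)=\sum_{e<j}\ell_e-\sum_{e<j,\ c_e\le\lambda}u_e .$$
This is the position of node $j$ when all edges of unit cost at most $\lambda$ are saturated.

Let $\eta$ be the smallest positive value of $\hat d(i,j)-R$, or $\eta=1$ if there is none. A scan with two pointers finds $\eta$ in $O(n)$ time. With $M=\max_e c_e+(B+1)/\eta$, define for all nodes $i,j$
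$$F(i,j)=\int_0^M\big(x_\lambda(j)-x_\lambda(i)-R\big)^+\,d\lambda .$$
Then $F$ is non-increasing in $i$, non-decreasing in $j$, and zero for $i\ge j$.

**Lemma 2.**

*(a) Let $i\le j$. If $\hat d(i,j)\le R$, then $F(i,j)$ is the least cost of bringing $i$ and $j$ within distance $R$. Otherwise $F(i,j)>B$.*

*(b) The matrix $F$ is Monge.*

*(c) After $O(n\log n)$ preprocessing time, any entry of $F$ can be evaluated in $O(\log n)$ time. For uniform costs these bounds are $O(n)$ and $O(1)$.*

**Proof.** (a) Let $\Delta=d(i,j)-R$, and let all sums range over the edges between $i$ and $j$. Every upgrade with $\sum\delta_e\ge\Delta$ satisfies
$$\sum c_e\delta_e=\int_0^\infty\sum_{c_e>\lambda}\delta_e\,d\lambda\ \ge\ \int_0^\infty\Big(\Delta-\sum_{c_e\le\lambda}u_e\Big)^+d\lambda .$$
The last integrand is the integrand of $F(i,j)$. If $\hat d(i,j)\le R$, it vanishes for $\lambda\ge M$. In that case the greedy rule of Baldomero-Naranjo et al. (2024), which shortens the cheapest edges first, attains equality for every $\lambda$. If $\hat d(i,j)>R$, the integrand is always at least $\eta$, so $F(i,j)\ge M\eta>B$.

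(b) Each $x_\lambda$ is increasing and $t\mapsto(t-R)^+$ is convex. Hence the integrand is Monge for every $\lambda$.

(c) Let $i<j$. If $\Delta\le0$, then $F(i,j)=0$. If $\hat d(i,j)>R$, then $F(i,j)=\sum c_eu_e+M(\hat d(i,j)-R)$. In the remaining case we need the greedy cost of a reduction by $\Delta$, which is $c\Delta$ for a uniform cost $c$. All these values follow from prefix sums.

For general costs, build a balanced binary tree whose leaves are the edges in order of cost. In version $j$ of this tree, each tree node stores the sums of $u_e$ and of $c_eu_e$ over the edges $e<j$ below it. Consecutive versions differ along one root-to-leaf path, so path copying (Driscoll et al., 1989) builds all versions in $O(n\log n)$ time.

Subtracting version $i$ from version $j$ gives the sums for the subpath, and we descend in both versions at once. If the cheaper child can supply the reduction still needed, we enter it. Otherwise we pay for all of it and enter the other child. At the leaf we pay for the remainder. $\square$

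We now consider a single facility. Call a triple of nodes $(i,v,j)$ *affordable* if $F(i,v)+F(v,j)\le B$, and let its *value* be $W_j-W_{i-1}$. We need not impose $i\le v\le j$. A triple with $i>j$ has value at most zero, and for $i\le j$, moving $v$ to the nearest node of $[i,j]$ does not increase the cost. By Lemmas 1 and 2, the optimum is the largest value of an affordable triple.

A *box* is a product $I\times L\times J$ of three intervals of nodes. Algorithm 1 searches boxes recursively, following the randomised optimisation technique of Chan (1999).

> **Algorithm 1: The single facility Up-MCLP on paths.**
>
> Store the triple $(1,1,1)$, set $w^*=w_1$, and call Search$(V\times V\times V)$. For the triple $(i,v,j)$ stored at the end, move $v$ to the nearest node of $[i,j]$, locate the facility there and upgrade both sides greedily.
>
> Search$(Q)$:
> 1. If $Q$ contains no affordable triple of value greater than $w^*$, return.
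> 2. If $Q$ is a single triple, store it, set $w^*$ to its value, and return.
> 3. Cut each side of $Q$ into 16 nearly equal intervals. Call Search on the resulting non-empty boxes in uniformly random order.

**Theorem 1.** *On paths, the 1-Up-MCLP-D can be solved deterministically in $O(n\log n)$ time, and Algorithm 1 solves the 1-Up-MCLP in $O(n\log n)$ expected time. For uniform costs, both bounds are $O(n)$.*

**Proof.** Consider Step 1 for a box $I\times L\times J$ with sides of size at most $s$. For $i\in I$, let $j(i)$ be the first $j\in J$ with $W_j-W_{i-1}>w^*$, and discard $i$ if there is none. The function $j(\cdot)$ is non-decreasing, so one scan computes it. Since $F(v,\cdot)$ is non-decreasing, Step 1 amounts to asking whether the matrix
$$A(i,v)=F(i,v)+F(v,j(i)),\qquad i\in I,\ v\in L,$$
has an entry of at most $B$. Both summands are Monge, by Lemma 2(b) and the monotonicity of $j(\cdot)$. Hence SMAWK answers the question with $O(s)$ evaluations of $F$. The same test on the whole box, with "$\ge T$" in place of "$>w^*$", solves the decision version.

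By induction, after Search$(Q)$ the number $w^*$ is the maximum of its previous value and the best affordable value in $Q$. Thus the algorithm is correct. Moreover, the $r$-th box in Step 3 gets past its own Step 1 only if it is strictly better than the $r-1$ boxes before it. This has probability at most $1/r$. The expected number of such boxes is at most $\sum_{r\le4096}1/r<10$.

For $s$ a power of 16, the expected number $t(s)$ of operations and evaluations on a worst-case box therefore satisfies $t(s)\le10\,t(s/16)+O(s)$. Hence $t(s)=O(s)$, and Lemma 2(c) gives the time bounds. $\square$

The nodes of a path are given in sorted order, and without upgrades the single facility problem takes linear time. Nevertheless, the logarithmic factor is necessary once the costs vary.

**Theorem 2.** *In the algebraic computation tree model, the 1-Up-MCLP-D on paths requires $\Omega(n\log n)$ operations, even with uniform weights and uniform bounds. The same holds for the expected number of operations of any randomised algorithm that always answers correctly.*

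**Proof.** Let $m\ge2$ and $z\in[1,m]^m$, with sorted coordinates $z_{(1)}\le\dots\le z_{(m)}$. We build a path with $n=10m+3$ nodes, consisting of a centre $o$ and two arms. Going outwards, each arm has one edge of length $11m^2$, then $4m$ *inner* edges of length $2m$, and then $m$ *outer* edges.

- On the left arm, the outer edges have lengths $2(m+r)$ for $r=m,m-1,\dots,1$, in this order. All edges have unit cost $m$.
- On the right arm, the outer edges have length $2m$. For each $r$, two inner edges have unit cost $m+z_r$. All other edges have unit cost $2m$.

All weights are 1 and all bounds are $m$. Finally,
$$R=19m^2,\qquad T=9m+3,\qquad B=2m\sum_{r=1}^m(m+r)-\tfrac12 .$$

A facility on one arm cannot reach the other arm, because $2(11m^2-m)>R$. It covers at most $5m+2<T$ nodes. A facility at $o$ covers $8m+3$ nodes without any upgrade, and the last of them on each arm is at distance exactly $R$. To reach $T$, it must cover $s$ further nodes on the right and $m-s$ on the left, for some $0\le s\le m$.

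On the right this requires a reduction by $2ms$, whose least cost is $2m\sum_{r\le s}(m+z_{(r)})$. On the left it requires a reduction by $2\sum_{r>s}(m+r)\le4m^2$, which the inner edges can supply at unit cost $m$. The total cost is $B+\frac12+2mE_s$, where
$$E_s=\sum_{r\le s}(z_{(r)}-r).$$
So the answer is No if and only if $E_s>-\varepsilon$ for all $s$, where $\varepsilon=1/(4m)$.

Let $\mathcal Z$ be the set of all $z\in[1,m]^m$ with answer No that also satisfy $\sum z_r=\sum r$ and $\sum z_r^2=\sum r^2$. An algorithm for the 1-Up-MCLP-D decides membership in $\mathcal Z$ with $O(m)$ additional operations. Clearly $\mathcal Z$ contains all permutations of $(1,\dots,m)$.

We claim that no $z\in\mathcal Z$ has two equal coordinates. Put $g_r=z_{(r+1)}-z_{(r)}+1\ge1$, so that $\sum_{r<m}g_r\le2m-2$. As $E_0=E_m=0$, summation by parts gives
$$0=\sum_{r=1}^m(z_{(r)}-r)(z_{(r)}+r)=-\sum_{r<m}E_rg_r .$$
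If $z_{(s)}=z_{(s+1)}$, then $2E_s=1+E_{s-1}+E_{s+1}$, and hence $E_s+\varepsilon>\frac12$. This yields the contradiction
$$\sum_{r<m}E_rg_r=\sum_{r<m}(E_r+\varepsilon)g_r-\varepsilon\sum_{r<m}g_r>\frac12-\frac{2m-2}{4m}>0 .$$
The claim follows, so the $m!$ permutations lie in different connected components of $\mathcal Z$.

Ben-Or (1983) showed that the inputs in $\mathbb R^m$ that follow a given computation path of length $h$ form a set with $2^{O(h+m)}$ connected components. There are $2^{O(h)}$ paths of length at most $h$. A correct tree therefore accepts at most $2^{O(h+m)}$ permutations within $h$ steps, and its average cost over all permutations is $\Omega(m\log m)$. Averaging over the random choices gives the bound for randomised algorithms. $\square$

We turn to several facilities. A solution is described by the $2p$ ends of its intervals, and we split these ends into two halves. For odd $p$ the split falls inside an interval, whose cost depends on both halves. The Monge property handles this dependence.

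**Theorem 3.** *For every fixed $p\ge2$, the $p$-Up-MCLP on paths can be solved deterministically in $O(n^p\log n)$ time.*

**Proof.** Let $G(i,j)=\min_v\{F(i,v)+F(v,j)\}$. For $i\le j$, either $G(i,j)=\Gamma([i,j])$, or both numbers exceed $B$. One run of SMAWK for each $i$ computes the table $G$, with minimisers, in $O(n^2\log n)$ total time.

The matrix $G$ is Monge, by the following standard argument. Let $i\le i'$ and $j\le j'$, and let $v$ and $v'$ attain $G(i,j')$ and $G(i',j)$. Use the smaller of $v,v'$ for $(i,j)$ and the larger for $(i',j')$. If $v\le v'$, the required inequality follows from
$$F(v,j)+F(v',j')\le F(v,j')+F(v',j).$$
If $v>v'$, it follows from $F(i,v')+F(i',v)\le F(i,v)+F(i',v')$.

By Lemma 1, we must choose
$$i_1\le j_1<i_2\le j_2<\dots<i_p\le j_p \tag{1}$$
with $\sum_rG(i_r,j_r)\le B$ so as to maximise $\sum_r(W_{j_r}-W_{i_r-1})$. Let $\mathcal A$ list the choices of the first $p$ indices that satisfy their part of (1), and let $\mathcal B$ do the same for the last $p$ indices. Both lists have $O(n^p)$ elements. We attach three numbers to each element:

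- its *cost* is the sum of $G(i_r,j_r)$ over the intervals with both ends in it;
- its *value* is the sum of the terms $W_{j_r}$ and $-W_{i_r-1}$ of its indices;
- its *key* is its last index if it belongs to $\mathcal A$, and its first index if it belongs to $\mathcal B$.

Define the Monge matrix
$$H(i,j)=\begin{cases}(B+1)(i-j+1)^+,&p\text{ even},\\ G(i,j)+(B+1)(i-j)^+,&p\text{ odd}.\end{cases}$$
Two halves $a\in\mathcal A$ and $b\in\mathcal B$ form a feasible solution if and only if
$$\mathrm{cost}(a)+\mathrm{cost}(b)+H(\mathrm{key}(a),\mathrm{key}(b))\le B. \tag{2}$$
When both lists are sorted by key, the left-hand side of (2) is a Monge matrix.

It remains to find, for each $a$, a partner $b$ of largest value. Rank $\mathcal B$ by value once, and split it into its more valuable half $\mathcal B^+$ and the rest $\mathcal B^-$. SMAWK finds in linear time the set $\mathcal A^+$ of all $a$ that satisfy (2) with some $b\in\mathcal B^+$. We recurse on $(\mathcal A^+,\mathcal B^+)$ and on $(\mathcal A\setminus\mathcal A^+,\mathcal B^-)$, keeping all lists in key order. When a single $b$ remains, we test (2) directly.

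Every $a$ that has a partner stays together with a best partner. There are $O(\log n)$ levels of recursion, and each takes $O(n^p)$ time. $\square$

The next theorem gives the matching lower bound. We state it for trees with $k$ leaves, since it is needed again in Section 4; paths are the case $k=2$. Heavy nodes fix the facility locations, as in Baldomero-Naranjo et al. (2024). The hashing step is borrowed from reductions of 3SUM to its convolution version (Pătraşcu, 2010; Chan and He, 2020).

**Theorem 4.** *Fix $p\ge1$ and $k\ge2$, and let $q=2p+k-2$.*

*(a) A $q$-SUM instance can be transformed in $\tilde O(m)$ time into an equivalent instance of the $p$-Up-MCLP-D on a tree with $k$ leaves and $\Theta(m)$ nodes, with uniform costs and polynomially bounded integer data.*

*(b) The bounds can also be made uniform by a randomised $\tilde O(m)$ time transformation that uses $O(m\log^2m)$ nodes. It always preserves the answer No, and it preserves the answer Yes with probability at least $1/(2q)$.*

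**Proof.** (a) Add $qU$ to every number and put $t=q^2U$. The question is now whether one number from each set can sum to $t$. Moreover,

($*$) all numbers are positive, and any $q-1$ of them sum to less than $t$.

Write $A_h=\{a_{h,1}<a_{h,2}<\cdots\}$ and $a_{h,0}=0$. Set
$$B=t,\qquad R=4t,\qquad \Lambda=qt+1,\qquad T=q\Lambda+t .$$

The network consists of $p$ *gadgets*. Gadget $r$ has a hub $o_r$ of weight 0. The first hub carries $k$ arms and every other hub carries two, so there are $q$ arms in total. Arm $h$ begins with a *stem*, which is an edge with label $(R,t,1)$ from the hub to a *heavy* node $y_{h,0}$ of weight $\Lambda$. The arm continues through nodes $y_{h,1},y_{h,2},\dots$, one for each element of $A_h$. Node $y_{h,s}$ has weight $a_{h,s}-a_{h,s-1}$, and the edge before it has label $(a_{h,s}-a_{h,s-1},0,1)$.

For $r<p$, join the tip of an arm of gadget $r$ to the tip of an arm of gadget $r+1$, using no tip twice. Each link is a path of three edges with label $(R,0,1)$ and two nodes of weight 0. The result is a tree with $k$ leaves.

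Suppose that $\sum_ha_{h,s_h}=t$ with all $s_h\ge1$. Locate the facilities at the hubs and shorten stem $h$ by $a_{h,s_h}$. This costs $t$ and covers weight $T$.

Conversely, suppose that a solution covers weight at least $T$. The nodes that are not heavy have total weight at most $qt<\Lambda$, so all heavy nodes are covered. The total reduction is at most $t$, so a facility only covers nodes at original distance at most $5t$. Different gadgets are at least $12t$ apart. Hence no facility serves two gadgets, and each gadget is served by exactly one facility.

Every node other than $o_r$ is at distance at least $2t$ from $o_r$, and therefore at distance at least $6t$ from some heavy node of gadget $r$. So the facilities are at the hubs.

Let $y_{h,s_h}$ be the last covered node of arm $h$. This arm contributes weight $\Lambda+a_{h,s_h}$ and has been shortened by at least $a_{h,s_h}$. The budget gives $\sum_ha_{h,s_h}\le t$, and the threshold gives the reverse inequality. By ($*$), all $s_h\ge1$, so we have a solution of $q$-SUM.

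(b) A uniform bound must be smaller than every edge length, so we first spread the numbers out. Return to the original instance. Choose $P$ uniformly among the first $\lceil2qm\log_2(2U)\rceil$ primes larger than $m$, so that $P=O(m\log^2m)$. Delete every number that is congruent modulo $P$ to another number of its set.

A fixed solution is lost only if $P$ divides one of at most $qm$ non-zero differences. Each difference has at most $\log_2(2U)$ prime factors, so the solution survives with probability at least $1/2$.

Choose $\kappa\in\{0,\dots,q-1\}$ uniformly and put $u=2qU$. Replace each remaining number $a$ by
$$a'=a+2u\big((a\bmod P)+qP\big),\qquad\text{and set}\qquad t=2u(\kappa+q^2)P .$$
If $\sum a_h'=t$, then $\sum a_h$ is divisible by $2u$ and has absolute value at most $qU$, so it is zero. If $\sum a_h=0$, then $\sum a_h'=t$ for one value of $\kappa$. We have $u<a'<2u(q+1)P$, which gives ($*$). Two new numbers of the same set differ by at least $2u-2U>u$.

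Apply the construction of (a) to the new numbers and the new $t$. Subdivide each stem into an edge of length $2t$ at the hub, followed by $t/u=O(P)$ edges of length $2u$. The added nodes have weight 0. All edges are now longer than $u$, and we give each of them the bound $u$.

A stem can still be shortened by any amount up to $t$, so the first direction remains valid. The converse did not use the bounds, and all its distance estimates still hold. $\square$

**Corollary 1.** *Consider the $p$-Up-MCLP on paths with uniform costs, uniform bounds and integer data.*

*(a) For fixed $p\ge2$ and $0<\varepsilon<1$, an $O(n^{p-\varepsilon})$ algorithm for polynomially bounded data gives a randomised $\tilde O(m^{p-\varepsilon})$ algorithm for $2p$-SUM.*

*(b) If $p$ is part of the input, no algorithm runs in time $n^{o(p)}$ times a polynomial in the input length, unless the Exponential Time Hypothesis fails.*

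**Proof.** For (a), repeat Theorem 4(b) a constant number of times. For (b), Pătraşcu and Williams (2010) proved that the hypothesis excludes an $m^{o(q)}$ algorithm for $q$-SUM with $q<m^{0.99}$ and numbers of $O(q\log m)$ bits. We may assume that $q$ is even, by adding the set $\{0\}$. The running time of our transformation and the number of pairs $(P,\kappa)$ are polynomial in $q$, $m$ and $\log U$, so we can try all pairs. $\square$

## 4 Tree networks

In this section we prove a converse of Theorem 4(a).

**Assumptions**

- **A1:** The tree has at most $k$ leaves, and $p$ and $k$ are fixed.
- **A2:** The costs are uniform, with value $c$.

Let $K$ be the set of nodes whose degree is not two. It has $O(1)$ elements and cuts the tree into $O(1)$ paths, which we call *segments*. With prefix sums along the segments, $d$ and $\hat d$ can be evaluated in constant time.

We regard a subtree with one node as having one leaf. Any other subtree $S$ has $2+\sum_{x\in S}(\deg_Sx-2)^+$ leaves. Thus $p$ disjoint subtrees have at most $q=2p+k-2$ leaves in total. Choosing these leaves and the facilities separately would lead to $(q+p)$-SUM. To reach $q$-SUM, we show that a best facility of a subtree can be found in a short list attached to just one of its leaves.

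We begin with a formula for $\Gamma(S,v)$. Let $Y$ be the set of leaves of $S$ other than $v$. Order it by non-increasing $d(v,y)$, breaking ties by index. For $y\in Y$, let $\tau(y)$ be the last node of the path from $v$ to $y$ that also lies on the path from $v$ to an earlier leaf. For the first leaf, let $\tau(y)=v$.

**Lemma 3.** *Under A2, $\Gamma(S,v)$ is finite if and only if $\hat d(v,y)\le R$ for all $y\in Y$. In that case*
$$\Gamma(S,v)=c\sum_{y\in Y}\big(\hat d(v,\tau(y))+d(\tau(y),y)-R\big)^+. \tag{3}$$

**Proof.** The condition is clearly necessary, so assume that it holds. Let $P_y$ be the path from $\tau(y)$ to $y$, and let $\Delta_y$ be the term of $y$ in the sum. The paths $P_y$ partition the edges of $S$. No upgrade brings $\tau(y)$ closer to $v$ than $\hat d(v,\tau(y))$, so $P_y$ must be shortened by at least $\Delta_y$. This proves "$\ge$".

Now shorten each $P_y$ by exactly $\Delta_y$, saturating its edges in order from $\tau(y)$. This is possible because $\hat d(v,y)\le R$. We prove two statements by induction along the order of $Y$: the leaf $y$ is covered, and on the path from $v$ to $y$ every edge that precedes a shortened edge is saturated.

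If all edges between $v$ and $\tau(y)$ are saturated, both statements hold by construction. Otherwise, take an earlier leaf $y'$ whose path from $v$ contains $\tau(y)$. By induction, $y'$ is covered and no edge between $\tau(y)$ and $y'$ is shortened. Since $d(\tau(y),y)\le d(\tau(y),y')$, the leaf $y$ is covered without shortening $P_y$. In particular $\Delta_y=0$, and both statements follow. $\square$

**Lemma 4.** *Under A1 and A2, one can compute in $O(n\log n)$ total time a list $Z(y)$ of $O(\log n)$ nodes for every node $y$, with the following property. Every subtree $S$ with $\Gamma(S)<\infty$ has a leaf $y$ and a node $v\in Z(y)\cap S$ such that $\Gamma(S,v)=\Gamma(S)$.*

**Proof.** For a node $y$, consider the $O(1)$ functions
$$z\mapsto d(z,y)-R\qquad\text{and}\qquad z\mapsto\hat d(z,\tau)+d(\tau,y)-R,\quad\tau\in K\cup\{y\}. \tag{4}$$
Each is a distance from a fixed node plus a constant. The nodes of a segment at which it is non-positive therefore form an interval, which binary search finds in $O(\log n)$ time. Let $Z_0(y)$ consist of $y$, the nodes of $K$, the ends of all these intervals, and all neighbours of the nodes just listed. Then $|Z_0(y)|=O(1)$.

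For each segment $\sigma$, fix one end $z_\sigma$. Consider on $\sigma$ the $O(1)$ functions
$$z\mapsto\alpha\,d(z_\sigma,z)+\beta\,\hat d(z_\sigma,z),\qquad\alpha\in\{-1,0,1\},\quad\beta\in\{-k,\dots,k\}. \tag{5}$$
A *window* is a set of consecutive nodes of a segment whose size is a power of two. By doubling, as in the usual table for range minima (Bender and Farach-Colton, 2000), we find a minimiser of every function (5) on every window in $O(n\log n)$ time. Let $Z(y)$ consist of $Z_0(y)$ and the minimisers for all windows that begin or end at a node of $Z_0(y)$.

Now let $v$ attain $\Gamma(S)<\infty$. If $v$ belongs to $K$ or is a leaf of $S$, we are done. Otherwise $v$ is an interior node of the path $S\cap\sigma$ for some segment $\sigma$. Let $I_0$ be the set of interior nodes of this path. Each end of the path belongs to $K$ or is a leaf of $S$.

A node $z\in I_0$ splits the leaves of $S$ into two sides. Neither the sides nor the order within each side depend on $z$. Hence, in formula (3) for $\Gamma(S,z)$, the first leaf of each side has $\tau(y)=z$. For every other leaf, $\tau(y)$ is a node of $K$ that does not depend on $z$. So on $I_0$, the expression in parentheses in (3) is one of the functions (4) of $y$. The same is true of $\hat d(z,y)-R$, which decides finiteness.

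Let $I\subseteq I_0$ be the maximal interval around $v$ on which each of these functions, for each leaf $y$ of $S$, stays positive or stays non-positive. By construction, each end of $I$ belongs to $Z_0(y)$ for some leaf $y$ of $S$.

On $I$, the cost $\Gamma(S,z)$ is finite, and a fixed set of terms in (3) is positive. Up to additive constants, at most two of these terms equal $\pm d(z_\sigma,z)$, with opposite signs if there are two. The others, at most $k$ in number, equal $\pm\hat d(z_\sigma,z)$. So on $I$, the function $\Gamma(S,z)/c$ is a constant plus one of the functions (5).

The interval $I$ is the union of a window that begins at its first node and a window that ends at its last node. One of these windows contains $v$. Its stored minimiser attains $\Gamma(S)$ and belongs to $Z(y)$ for a leaf $y$ of $S$. $\square$

**Theorem 5.** *Fix $p\ge1$, $k\ge2$ and $\gamma\ge1$, and let $q=2p+k-2$. For polynomially bounded integer data, the following statements are equivalent.*

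*(i) The $p$-Up-MCLP with uniform costs can be solved in $\tilde O(n^\gamma)$ time on trees with at most $k$ leaves.*

*(ii) The $q$-SUM problem can be solved in $\tilde O(m^\gamma)$ time.*

*Both reductions are deterministic.*

**Proof.** Theorem 4(a) shows that (i) implies (ii). For the converse we first solve the decision version.

A *record* is a pair $(y,z)$ with $z\in Z(y)$. There are $O(n\log n)$ records. Fix a partition of $\{1,\dots,q\}$ into $p$ groups, each with one distinguished index. There are $O(1)$ such choices, and we try them all.

Given records $\omega_h=(y_h,z_h)$ for $h=1,\dots,q$, let $S_r$ be the smallest subtree containing the nodes $y_h$ of group $r$. Let $v_r$ be the node $z_h$ of the distinguished index of that group. Records may be repeated. Call the tuple of records *good* if the $S_r$ are disjoint, $v_r\in S_r$ for all $r$, and
$$\sum_r\Gamma(S_r,v_r)\le B,\qquad\sum_rw(S_r)\ge T .$$
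By Lemmas 1 and 4 and the count of leaves above, the answer is Yes if and only if there is a good tuple for some partition.

*Expressing goodness by linear inequalities.* Root $N$ at a leaf $\rho$. Describe a node $x$ by five integers: $d(\rho,x)$, $\hat d(\rho,x)$, $w_x$, the weight of the path from $\rho$ to $x$, and the number of the segment containing the edge above $x$ (zero for the root). Mark the nodes of $K$ and all $y_h$ and $z_h$. Replacing each path between consecutive marked nodes by an edge gives a labelled tree of constant size, the *skeleton*.

The skeleton is determined by the segment numbers and by comparisons of the values $d(\rho,\cdot)$. It determines the leaves of each $S_r$, whether the $S_r$ are disjoint, and whether $v_r\in S_r$. The lowest common ancestor of two marked nodes is marked. So once the skeleton is fixed, all distances $d$ and $\hat d$ between marked nodes, and all weights $w(S_r)$, are linear forms in the descriptions.

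Comparing these distances fixes the leaf orders in Lemma 3. This fixes the nodes $\tau(y)$, which are marked. Sign tests then decide finiteness and make (3) linear. Consequently, goodness is a Boolean combination of $O(1)$ inequalities of the form
$$f_1(\omega_1)+\dots+f_q(\omega_q)\ge0, \tag{6}$$
where the $f_h$ take polynomially bounded integer values, and constants are absorbed into $f_1$. By integrality, the negation of (6) has the same form. It therefore suffices to solve $O(1)$ systems, each consisting of $g=O(1)$ inequalities (6).

*From inequalities to $q$-SUM.* This step is Theorem 1 of Gokaj and Künnemann (2025), which uses a device of Vassilevska Williams and Williams (2013). We include the short argument.

Let $s_b=\sum_h\lfloor f_h(\omega_h)/2^b\rfloor$, and take $\bar b=O(\log n)$ such that $2^{\bar b}$ exceeds all values $|f_h|$. We claim that (6) holds if and only if $s_b\in\{0,\dots,q\}$ for some $0\le b\le\bar b$. Sufficiency follows from $s_0\ge2^bs_b$. For necessity, note that $s_{\bar b}\le0$, and take the first $b$ with $s_b\le q$. Either $b=0$, or $2s_b\ge s_{b-1}-q>0$.

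For each of the $g$ inequalities we try all values of $b$ and $s_b$. This gives $O(\log^gn)$ systems of $g$ equations. Write each equation with right-hand side zero, and let $D=n^{O(1)}$ be an integer exceeding the absolute value of every possible left-hand side. Multiply the equations by $1,D,\dots,D^{g-1}$ and add them. The resulting equation is equivalent to the system, and it is a $q$-SUM instance with $O(n\log n)$ polynomially bounded numbers per set.

Thus (ii) solves the decision version in $\tilde O(n^\gamma)$ time. Binary search on $T$ gives the optimal value. Repeatedly halving the sets of records gives a good tuple with $O(\log n)$ further calls, and the proof of Lemma 3 supplies the upgrades. $\square$

**Corollary 2.** *Under A1 and A2, with polynomially bounded integer data, the $p$-Up-MCLP can be solved in $\tilde O(n^{p-1+\lceil k/2\rceil})$ time. For one facility and three leaves, $\tilde O(n^{1.9992})$ time suffices.*

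**Proof.** Apply Theorem 5 to the meet-in-the-middle algorithm, and to the deterministic $O(m^{1.9992})$ algorithm of Alman and Vassilevska Williams (2026) for 3SUM on polynomially bounded integers. $\square$

Every further improvement for $q$-SUM transfers in the same way, including that of Chan et al. (2026) when $k$ is odd.

## 5 Concluding remarks

The cubic bound for one facility on a path can be lowered to $O(n\log n)$ expected time, and no further in the algebraic computation tree model. For fixed $p\ge2$ on a path, the exponent is at most $p$ and at least that of $2p$-SUM. For uniform costs and polynomially bounded integer data, the exponent on trees with $k$ leaves equals that of $(2p+k-2)$-SUM, whatever its value turns out to be.

Two questions are left open. The first is whether the optimisation version of the single facility problem on paths has a deterministic $O(n\log n)$ algorithm. The second is whether non-uniform costs raise the exponent on trees with a fixed number $k\ge3$ of leaves. Theorem 4 still gives a lower bound in that case, but formula (3), and with it the proof of Lemma 4, needs uniform costs.
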